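# Stochastic Newton methods with two function evaluations: Hessian estimation beyond the second-difference barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reddy, Prashanth and Bhatnagar [1] proved that the Hessian estimate of a three-evaluation stochastic Newton method converges almost surely when the perturbation constants decay as $n^{-\varsigma}$ with $\varsigma\le 1/8$. The widest range known for such methods is $\varsigma\le1/4$. We show that $1/4$ is the exact limit for schemes based on second differences, whatever their feedback and weights. We then pass this limit using only the two evaluations that the gradient estimate requires. With step-sizes of order $n^{-\alpha}$, we obtain almost sure convergence of the Hessian estimate for all exponents $0<\varsigma<\alpha-1/2\le 1/2$, which is the full range allowed by the standard stochastic approximation conditions. We also derive a convergence rate and prove that, for sufficiently smooth objectives, no estimator based on the same run is faster. For a noise-free quadratic, the estimate is exact after a fixed number of iterations.**

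***Index Terms*—Stochastic approximation, Hessian estimation, random directions stochastic approximation (RDSA), simultaneous perturbation stochastic approximation (SPSA), persistent excitation.**

## I. Introduction

The problem studied here is to locate

$$x^*=\arg\min_{x\in\mathbb R^N}f(x)\tag{1}$$

when $f$ is observed only through noisy evaluations. A stochastic Newton method evaluates $f$ at random points at distance about $\delta_n$ from the iterate $x_n$, estimates the gradient and Hessian, and moves with step-size $a_n$. We ask for which sequences $a_n,\delta_n$ the Hessian $H^*=\nabla^2f(x^*)$ can be learned along the way, and how fast.

Spall's second-order SPSA [2] uses four evaluations per iteration. With feedback and optimized weights [3], its Hessian estimate converges for $\delta_n\asymp n^{-\varsigma}$, $\varsigma\le1/4$. Three-evaluation methods were proposed in [4], [5]. Reddy et al. [1] added feedback and weights to these, and their main result (Theorem 2 there) is almost sure convergence of the Hessian estimate for $\varsigma\le1/8$. Zhu [6] treats three evaluations with general weights $b_n$ under the condition $\sum_n b_n^2\delta_n^{-4}<\infty$. When $\sum_n b_n=\infty$, this forces $\sum_n\delta_n^4=\infty$ by the Cauchy–Schwarz inequality. Estimates with one or two evaluations appear in [6], [7], and they too have variance of order $\delta_n^{-4}$. Recently, Pachal et al. [8] reduced the bias to $O(\delta_n^k)$ at the price of $2k+1$ evaluations per iteration.

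All these schemes read the curvature from the perturbations. However, noise also makes the iterates fluctuate, on the scale $\sqrt{a_n}/\delta_n$, and this scale grows when $\delta_n$ is reduced. For an integer $p\ge2$, let

$$r_n=\delta_n+\frac{\sqrt{a_n}}{\delta_n},\qquad \varepsilon_n=r_n^{\,p-1}+\frac1{\sqrt n\,r_n^2}.\tag{2}$$

The evaluations are spread over distances of order $r_n$, and $\sum_n r_n^4\ge\sum_n a_n=\infty$ for every choice of $\delta_n$. Our contributions build on this observation.

(i) We prove that the scheme of [1] converges whenever $\sum_n\delta_n^4=\infty$, and that no estimator based on second differences is consistent otherwise.

(ii) We give a two-evaluation method that estimates $H^*$ by a polynomial regression of degree $p$. For $a_n\asymp n^{-\alpha}$ and $0<\varsigma<\alpha-1/2\le1/2$, the estimate converges almost surely and has error $O_P(\varepsilon_n)$. The single pair $(\alpha,\varsigma)=(1,1/4)$ is covered instead by a two-evaluation averaging rule. When $\alpha=1$, the regression rule needs a lower bound on $na_n$; see (C5).

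(iii) We prove that the rate $\varepsilon_n$ is optimal among all estimators based on the run whenever its second term dominates. For infinitely smooth $f$, this can always be arranged through the choice of $p$.

As an example, let $f$ have bounded fourth derivatives and take $p=3$. For $(\alpha,\varsigma)=(1,3/8)$ our error is $O_P(n^{-1/4})$, while second-difference schemes are inconsistent. For $(\alpha,\varsigma)=(0.75,0.24)$ it is $O_P(n^{-0.23})$, while they cannot beat $n^{-0.02}$.

TABLE I: Almost sure convergence of the Hessian estimate.

| Algorithm | Evaluations per iteration | Range of $\varsigma$ |
|---|---|---|
| N-SPSA-4-IH [3] | 4 | $\varsigma\le1/4$ |
| N-RDSA-3-IH, N-SPSA-3-IH [1] | 3 | $\varsigma\le1/8$ |
| Zhu [6] | 3 | at most $\varsigma\le1/4$ |
| N-RDSA-2, N-SPSA-2 (this paper) | 2 | all $\varsigma<\alpha-1/2$ |

Regression on the iterates of a stochastic approximation scheme goes back to Lai and Robbins [9], who estimated the slope in the scalar Robbins–Monro procedure. Locating an optimum through a fitted local polynomial is also standard when the design can be chosen; see [10]. Here the design is produced in closed loop, and it must be shown not to concentrate near any algebraic hypersurface of degree at most $p$. This is the main technical step (Lemma 5). Its proof uses a discrete form of the principle behind Norris's lemma [11]: a semimartingale that stays small has small quadratic variation.

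## II. Second-order RDSA with two evaluations (N-RDSA-2)

The parameter is updated by

$$x_{n+1}=x_n-a_nP_n\widehat\nabla f(x_n),\qquad n\ge1.\tag{3}$$

Apart from the safeguard in d) below, $P_n=\Upsilon(\overline H_{n-1})^{-1}$, where $\overline H_{n-1}$ is the current Hessian estimate. The operator $\Upsilon$ symmetrizes a matrix and clips its eigenvalues to a fixed interval $[h_-,h_+]\subset(0,\infty)$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor.

*a) **Function evaluations**:* At iteration $n$ we draw a perturbation $d_n$ and observe $y_n^\pm=f(x_n\pm\delta_nd_n)+\xi_n^\pm$. The coordinates $d_n^i$ are i.i.d., bounded and centered, with $\lambda=\mathbb E(d_n^i)^2$ and $\kappa=\operatorname{Var}((d_n^i)^2)>0$.

*b) **Gradient estimate**:* With $v_n=d_n/\lambda$, set

$$\widehat\nabla f(x_n)=v_n\frac{y_n^+-y_n^-}{2\delta_n}.\tag{4}$$

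As in [4], let $M_n$ have diagonal entries $((d_n^i)^2-\lambda)/\kappa$ and off-diagonal entries $d_n^id_n^j/(2\lambda^2)$. Independence of the coordinates gives, for every symmetric $A$,

$$\mathbb E[v_nd_n^\intercal]=I,\qquad \mathbb EM_n=0,\qquad \mathbb E[M_n\,d_n^\intercal Ad_n]=A.\tag{5}$$

*c) **Hessian estimate by regression**:* Throughout, $m$ runs over powers of two, and $J_m=\{m,\dots,2m-1\}$ is called an epoch. Let $\mathcal P$ be the space of polynomials on $\mathbb R^N$ of degree at most $p$. Let $\phi$ be the vector of its $D=\binom{N+p}{p}$ monomials, and put $\|q\|=|\theta|$ for $q=\theta^\intercal\phi$. For $k\in J_m$, define

$$z_k^\pm=\frac{x_k\pm\delta_kd_k-x_m}{r_m},\qquad \chi(z)=(1+|z|^2)^{-(p+1)/2},\qquad\psi=\chi\phi.$$

At the end of the epoch, compute

$$\widehat q_m\in\arg\min_{q\in\mathcal P}\sum_{k\in J_m}\sum_\pm\chi(z_k^\pm)^2\big(y_k^\pm-q(z_k^\pm)\big)^2,\tag{6}$$

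$$\widehat z_m\in\arg\min_{|z|\le\log m}\widehat q_m(z),\qquad \widetilde H_m=r_m^{-2}\nabla^2\widehat q_m(\widehat z_m),\tag{7}$$

breaking ties measurably. Set $\overline H_n=\widetilde H_m$ for $2m-1\le n<4m-1$. When $p=2$, the point $\widehat z_m$ need not be computed.

*d) **Safeguard**:* Let

$$\Gamma_m=\frac1{2m}\sum_{k\in J_m}\sum_\pm\psi(z_k^\pm)\psi(z_k^\pm)^\intercal,\qquad\gamma_m=\lambda_{\min}(\Gamma_m).$$

If $\gamma_m<\sqrt{\varepsilon_m}$, the next epoch uses $P_n=I/h_-$. We shall see that this happens only finitely often.

*e) **Hessian estimate by averaging**:* As an alternative to c) and d), let $S_n=\sum_{k\le n}\delta_k^4$ and $b_n=\delta_n^4/S_n$, as in [1], [3], and set

$$\overline H_n=(1-b_n)\overline H_{n-1}+b_n\Big(M_n\frac{y_n^++y_n^--2\ell_n}{\delta_n^2}-\widehat\Psi_n\Big).\tag{8}$$

Here $\ell_n$ is the mean of all evaluations made before iteration $n$, with $\ell_1=0$. The feedback $\widehat\Psi_n$ may be zero. More generally, it may be any matrix whose conditional mean given the past is zero and whose conditional second moment is at most a constant times $1+\|\overline H_{n-1}\|^2$. The Hessian recursion of N-RDSA-3-IH has the form (8), with a third evaluation $y_n=f(x_n)+\xi_n$ in place of $\ell_n$.

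> **Algorithm 1** N-RDSA-2 with the regression rule.
>
> **Input:** $x_1$, $\overline H_0$, sequences $a_n,\delta_n$, degree $p$, operator $\Upsilon$. Set $P=\Upsilon(\overline H_0)^{-1}$.
>
> **for** $m=1,2,4,\dots$ **do**
>
> 1. For each $n\in J_m$, draw $d_n$, obtain $y_n^\pm$, update the normal equations of (6), and perform (3) with $P_n=P$.
> 2. Compute $\widetilde H_m$ from (6) and (7).
> 3. Set $P=\Upsilon(\widetilde H_m)^{-1}$ if $\gamma_m\ge\sqrt{\varepsilon_m}$, and $P=I/h_-$ otherwise.
>
> **end for**

**Remark 1. (Perturbation distributions)** Call $d_1$ *$p$-rich* if the only $q\in\mathcal P$ with $q(d_1)=q(-d_1)=0$ a.s. is $q=0$. Uniform perturbations are $p$-rich for every $p$. Any perturbation satisfying (5), such as the asymmetric Bernoulli one of [4], is $2$-rich. To see this, note that the odd and even parts of $q$ both vanish at $d_1$. Multiply them by $v_1$ and $M_1$, respectively, and take expectations.

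## III. Second-order SPSA with two evaluations (N-SPSA-2)

Let $\Delta_n,\widehat\Delta_n$ be independent vectors of independent random signs. Following [5], take

$$d_n=\Delta_n+\widehat\Delta_n,\qquad v_n^i=1/\Delta_n^i,\qquad (M_n)_{ij}=1/(2\Delta_n^i\widehat\Delta_n^j).$$

The only part of $d_n^\intercal Ad_n$ that is odd in both $\Delta_n^i$ and $\widehat\Delta_n^j$ is $2A_{ij}\Delta_n^i\widehat\Delta_n^j$. Hence (5) holds, and both rules of Section II apply unchanged.

The regression rule does not involve $M_n$, and for $\varsigma>\alpha/4$ it does not need richness either. In that range one may take $d_n=v_n=\Delta_n$, as in first-order SPSA. The entire Hessian is then recovered, although $\Delta_n^\intercal H^*\Delta_n$ depends on the diagonal of $H^*$ only through its trace.

## IV. Convergence analysis for N-RDSA-2 and N-SPSA-2

Let $\mathcal F_n$ be the history before iteration $n$, including past noise, and let $\mathcal G_n=\mathcal F_n\vee\sigma(d_n,v_n,M_n)$. In all that follows, $P_n$ is symmetric and $\mathcal F_n$-measurable, with eigenvalues in $[1/h_+,1/h_-]$. The basic assumptions are:

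- **(C1)** $f$ is $C^2$ near $x^*$, $\nabla f(x^*)=0$ and $H^*\succ0$.
- **(C2)** The triples $(d_n,v_n,M_n)$ are identically distributed, independent of $\mathcal F_n$, square integrable, and satisfy (5). Further, $d_n$ is bounded. Conditions on $M_n$ are needed only for the averaging rule.
- **(C3)** $\mathbb E[\xi_n^\pm\mid\mathcal G_n]=0$ and $\sup_n\mathbb E[(1+|v_n|^2+\|M_n\|^2)(\xi_n^\pm)^2]<\infty$.
- **(C4)** $a_n,\delta_n$ are positive and tend to zero, $\sum_na_n=\infty$ and $\sum_n(a_n/\delta_n)^2<\infty$.

For the regression rule and for rates, we also use:

- **(C5)** $a_n\sim a_0n^{-\alpha}$ and $\delta_n\sim\delta_0n^{-\varsigma}$. Put $\rho=\min(\varsigma,\alpha/2-\varsigma)$ and $\mu^*=\lambda_{\min}(\Upsilon(H^*)^{-1}H^*)$. If $\alpha=1$, then $a_0\mu^*>\rho$.
- **(C6)** $\nabla^pf$ exists and is Lipschitz near $x^*$.
- **(C7)** For some $\nu\in(2,4]$ and $K<\infty$, $\mathbb E|v_n|^\nu\le K$ and $\mathbb E[|\xi_n^\pm|^\nu\mid\mathcal G_n]\le K$.
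- **(C8)** If $\varsigma\le\alpha/4$, then $d_1$ is $p$-rich. If $\varsigma>\alpha/4$, then $\mathbb E[(\xi_n^+-\xi_n^-)^2\mid\mathcal G_n]\ge1/K$.

For power laws, (C4) says exactly that $0<\varsigma<\alpha-1/2\le1/2$. Then $r_n\asymp n^{-\rho}$ with $0<\rho\le1/4$, and $\rho=1/4$ only at $(\alpha,\varsigma)=(1,1/4)$. At every other pair, $\varepsilon_n$ decays polynomially. If $h_-\le\lambda_{\min}(H^*)$, then $\mu^*\ge1$, so any $a_0>1/4$ satisfies (C5). The noise condition in (C8) can always be enforced by adding an independent random sign to $y_n^+$.

We work on the event $\mathcal E=\{x_n\to x^*\}$, so the results also apply to local minima. "$X_n=O_P(t_n)$ on $\mathcal E$" means that $1_{\mathcal E}X_n/t_n$ is asymptotically bounded in probability. The letters $c,C$ denote positive deterministic constants that may change from line to line and do not depend on the running indices $n,k,m$.

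The first lemma gives a sufficient condition for $\mathbb P(\mathcal E)=1$ that does not involve the Hessian estimates. Note that if $\nabla f$ is Lipschitz, then

$$\widehat\nabla f(x_n)=v_n\big(d_n^\intercal\nabla f(x_n)+O(\delta_n)\big)+v_n\frac{\xi_n^+-\xi_n^-}{2\delta_n},\tag{9}$$

and hence $\mathbb E[\widehat\nabla f(x_n)\mid\mathcal F_n]=\nabla f(x_n)+O(\delta_n)$.

**Lemma 1. (Convergence of the parameter)** *Assume (C1)–(C4). Suppose that $\nabla f$ is Lipschitz on $\mathbb R^N$, and that $f-f(x^*)$ and $|\nabla f|$ have positive lower bounds outside each neighborhood of $x^*$. Then $\mathbb P(\mathcal E)=1$.*

*Proof.* Let $V=f-f(x^*)\ge0$, so that $|\nabla f|^2\le CV$. Fix $t>0$. Choose a convex $C^2$ function $\varphi$ with $\varphi=0$ on $[0,t]$, $\varphi'>0$ on $(t,\infty)$ and $\varphi'=1$ on $[2t,\infty)$. The gradient of $W=\varphi(V)$ is Lipschitz, because $\nabla f$ is bounded wherever $\varphi''(V)\ne0$. By (9), with all functions on the right evaluated at $x_n$,

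$$\begin{aligned}\mathbb E[W(x_{n+1})\mid\mathcal F_n]\le{}&W-a_n\varphi'(V)\big(|\nabla f|^2/h_+-C\delta_n|\nabla f|\big)+Ca_n^2(1+W)\\&+C(a_n/\delta_n)^2\,\mathbb E[|v_n|^2(\xi_n^+-\xi_n^-)^2\mid\mathcal F_n].\end{aligned}$$

For large $n$, the factor multiplying $a_n\varphi'(V)$ is at least $c$ wherever $\varphi'(V)>0$. The last term is a.s. summable by (C3) and (C4). The Robbins–Siegmund theorem [12] therefore shows that $W(x_n)$ converges and $\sum_na_n\varphi'(V(x_n))<\infty$ a.s. Since $\sum_na_n=\infty$, the limit is zero. Thus $\limsup_nV(x_n)\le t$, and $t$ was arbitrary. □

We next bound the regression error in terms of $\gamma_m$. As a by-product, we obtain the following property of the gains.

- **(P)** There is $\mu_1>0$ with $\mu_1\lim_nna_n>\rho$ such that, a.s. on $\mathcal E$, $P_n\succeq\mu_1(H^*)^{-1}$ for all large $n$.

This property is automatic when $\alpha<1$. Define

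$$F_m(z)=f(x_m+r_mz),\qquad\Xi_m=\frac1{2m}\sum_{k\in J_m}\sum_\pm\chi(z_k^\pm)\psi(z_k^\pm)\xi_k^\pm,\qquad Y_m=\frac{1+\sqrt m\,|\Xi_m|}{\gamma_m}.$$

The function $\psi$ and its first two derivatives are bounded, and $|\nabla\chi|\le C\chi$. Since $z_k^\pm$ is $\mathcal G_k$-measurable, (C3) gives $\mathbb E|\Xi_m|^2\le C/m$. The series $\sum_m(\log m)^{-2}$ converges along powers of two. Hence Chebyshev's inequality and the Borel–Cantelli lemma give

$$\sqrt m\,|\Xi_m|=O_P(1),\qquad \sqrt m\,|\Xi_m|\le\log m\ \text{ eventually, a.s.}\tag{10}$$

**Lemma 2. (Error of the fit)** *Assume (C1)–(C6) and $\rho<1/4$. On $\mathcal E$, for all large $m$ with $\gamma_m>0$, all $|z|\le\log m$ and $i=1,2$,*

$$\|\nabla^i(\widehat q_m-F_m)(z)\|\le Cr_m^2\varepsilon_mY_m(1+|z|)^p.\tag{11}$$

*Moreover, the regression rule satisfies (P).*

*Proof.* On $\mathcal E$, for large $m$, the evaluation points of the epoch and the points $x_m+r_mz$ with $|z|\le\log m$ lie in a ball on which (C6) holds. Let $T_m\in\mathcal P$ be the Taylor polynomial of $F_m$ at $0$. For these $z$ and for $z=z_k^\pm$,

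$$\|\nabla^i(F_m-T_m)(z)\|\le Cr_m^{p+1}|z|^{p+1-i},\qquad i=0,1,2.\tag{12}$$

By the normal equations, the coefficient vector of $\widehat q_m-T_m$ is

$$\Gamma_m^{-1}\Big(\Xi_m+\frac1{2m}\sum_{k\in J_m}\sum_\pm\psi(z_k^\pm)\chi(z_k^\pm)(F_m-T_m)(z_k^\pm)\Big).$$

Since $\chi(z)|z|^{p+1}\le1$, we get $\|\widehat q_m-T_m\|\le\gamma_m^{-1}(|\Xi_m|+Cr_m^{p+1})\le Cr_m^2\varepsilon_mY_m$. Also $\gamma_m\le C$, so $Y_m\ge c$. Together with (12), this proves (11).

In epochs with $\gamma_m\ge\sqrt{\varepsilon_m}$, (10) and (11) eventually give

$$\|\widetilde H_m-\nabla^2f(x_m+r_m\widehat z_m)\|\le C\sqrt{\varepsilon_m}\,(1+\log m)^{p+1}\to0.$$

Along these epochs, the resulting gain tends to $\Upsilon(H^*)^{-1}$. After any other epoch the gain is $I/h_-\succeq\Upsilon(H^*)^{-1}$. As $\Upsilon(H^*)^{-1}\succeq\mu^*(H^*)^{-1}$, property (P) holds with $\mu_1$ slightly below $\mu^*$. □

It remains to bound $\gamma_m$ from below, and we first reduce to a globally well-behaved objective. Call a sequence generated by (3) and (4) from a bounded $\mathcal F_{n_0}$-measurable point at time $n_0$ a *regular run* if its objective is $C^2$, is minimized at $x^*$, has $cI\preceq\nabla^2f\preceq CI$ on $\mathbb R^N$, and satisfies

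$$\nabla f(x)^\intercal P_n\nabla f(x)\ge2\mu\,(f(x)-f(x^*))\quad\text{for all }x\text{ and }n\ge n_0,\tag{13}$$

for some $\mu>0$ with $\mu\lim_nna_n>\rho$.

**Lemma 3. (Localization)** *Assume (C1)–(C5) and (P). For each large $n_0$ there are an event $\mathcal E_{n_0}$ and a regular run, driven by the same perturbations and noise, that equals $(x_n)_{n\ge n_0}$ on $\mathcal E_{n_0}$. These events increase, and their union contains $\mathcal E$ up to a null set.*

*Proof.* Let $f_0$ be the second-order Taylor polynomial of $f$ at $x^*$. Let $\vartheta$ be smooth, equal to $1$ on $\{|x|\le2\}$ and to $0$ outside $\{|x|\le3\}$. Put

$$\tilde f(x)=f_0(x)+\vartheta\big((x-x^*)/R\big)\,(f-f_0)(x).$$

Since $\nabla^i(f-f_0)(x)=o(|x-x^*|^{2-i})$ for $i\le2$, we have $\sup_x\|\nabla^2\tilde f(x)-H^*\|\to0$ as $R\to0$. Consequently, the ratio of $\nabla\tilde f^\intercal(H^*)^{-1}\nabla\tilde f$ to $2(\tilde f-\tilde f(x^*))$ tends to $1$ uniformly over $x\ne x^*$. Choose $\mu\in(0,\mu_1)$ with $\mu\lim_nna_n>\rho$. Then fix $R$ so small that $\tilde f$ is strongly convex and this ratio exceeds $\mu/\mu_1$.

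Take $n_0$ such that $\delta_n|d_n|\le R$ for $n\ge n_0$. Start at $x_{n_0}$ if $|x_{n_0}-x^*|\le R$, and at $x^*$ otherwise. Run (3) on $\tilde f$, using the original $P_n$ when $P_n\succeq\mu_1(H^*)^{-1}$ and $I/h_-$ otherwise. We may assume $\mathbb P(\mathcal E)>0$, in which case (P) implies $I/h_-\succeq\mu_1(H^*)^{-1}$. The new run is therefore regular. It agrees with the original one on

$$\mathcal E_{n_0}=\{|x_n-x^*|\le R\text{ and }P_n\succeq\mu_1(H^*)^{-1}\text{ for all }n\ge n_0\}.\qquad\square$$

Thus, almost sure asymptotic bounds and $O_P$ bounds on $x_n$ and $\gamma_m$ hold on $\mathcal E$ once they are proved for regular runs. Below, $\|\cdot\|_s$ is the $L^s$ norm.

**Lemma 4. (Fluctuations of the iterates)** *Assume (C2)–(C5) and (C7). In a regular run,*

$$x_{n+1}-x_n=a_nB_n+(a_n/\delta_n)\zeta_n,$$

*where $B_n$ is $\mathcal F_n$-measurable, $\mathbb E[\zeta_n\mid\mathcal F_n]=0$, and*

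$$\|x_n-x^*\|_\nu+\|B_n\|_\nu\le Cr_n,\qquad\|\zeta_n\|_\nu\le C.$$

*If $\varsigma>\alpha/4$ and (C8) holds, then also $\mathbb E[\zeta_n\zeta_n^\intercal\mid\mathcal F_n]\succeq cI$.*

*Proof.* Take $x^*=0$ and $f(0)=0$. The function $U=f^{\nu/2}$ is $C^2$, with $U(x)\asymp|x|^\nu$ and $\|\nabla^2U(x)\|\le C|x|^{\nu-2}$. Hence

$$U(x+w)\le U(x)+\nabla U(x)^\intercal w+C(|x|^{\nu-2}|w|^2+|w|^\nu).$$

By (13), $\nabla U^\intercal P_n\nabla f\ge\nu\mu U$. By (9), $\mathbb E[|\widehat\nabla f(x_n)|^j\mid\mathcal F_n]\le C(|x_n|^j+\delta_n^{-j})$ for $j=2,\nu$. Using $\delta_n\le r_n$ and $a_n/\delta_n\le\sqrt{a_n}\,r_n$, we obtain

$$\mathbb E[U(x_{n+1})\mid\mathcal F_n]\le(1-\nu\mu a_n+Ca_n^2)U(x_n)+Ca_n\big(|x_n|^{\nu-1}r_n+|x_n|^{\nu-2}r_n^2+r_n^\nu\big).$$

In particular, $\mathbb EU(x_n)$ is finite for each $n$. Choose $\mu'\in(0,\mu)$ such that $\mu'a_n-\rho/n\ge ca_n$ for large $n$. By Young's inequality, for large $n$,

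$$\mathbb EU(x_{n+1})\le(1-\nu\mu'a_n)\,\mathbb EU(x_n)+Ca_nn^{-\nu\rho}.$$

Since $(n+1)^{-\nu\rho}\ge(1-\nu\rho/n)n^{-\nu\rho}$, induction gives $\mathbb EU(x_n)\le C'n^{-\nu\rho}$ for a sufficiently large $C'$.

Now set $B_n=-P_n\mathbb E[\widehat\nabla f(x_n)\mid\mathcal F_n]$ and $\zeta_n=-\delta_n(P_n\widehat\nabla f(x_n)+B_n)$. Their moment bounds follow from (9). For the last claim, conditioning first on $\mathcal G_n$ gives

$$\operatorname{Cov}\big(\delta_n\widehat\nabla f(x_n)\mid\mathcal F_n\big)\succeq\mathbb E[v_nv_n^\intercal]/(4K).$$

The right side is positive definite because $\mathbb E[v_nd_n^\intercal]=I$. The claim follows since $P_n^2\succeq I/h_+^2$. □

**Lemma 5. (Excitation)** *Assume (C2)–(C5), (C7) and (C8). In a regular run, for all large $m$ and all $t\in(0,1)$,*

$$\mathbb P(\gamma_m\le t)\le C(t^c+m^{-c}).$$

*Proof.* Put $u_k=(x_k-x_m)/r_m$ and $s_k=\delta_k/r_m$, so that $z_k^\pm=u_k\pm s_kd_k$. Write $\operatorname{Av}(g)=m^{-1}\sum_{k\in J_m}g(u_k)$ and $Q=\operatorname{Av}(1+|u|^2)$. Lemma 4 gives $\mathbb EQ\le C$, and so

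$$\mathbb P(Q^{-(2p+1)}\le t)\le Ct^{1/(2p+1)}\quad\text{for all }t>0.\tag{14}$$

For $q\in\mathcal P$, let $E_j(q)=\operatorname{Av}(\chi^2\|\nabla^jq\|^2)$. Taylor's formula at $u$ shows that $\|q\|^2\le C(1+|u|^2)^p\sum_{j=0}^p\|\nabla^jq(u)\|^2$. By Jensen's inequality,

$$\sum_{j=0}^pE_j(q)\ge cQ^{-(2p+1)}\quad\text{whenever }\|q\|=1.\tag{15}$$

Step 1 treats $\varsigma\le\alpha/4$, where the perturbations provide the excitation. Steps 2 and 3 treat $\varsigma>\alpha/4$, where the iterates provide it.

**Step 1: Excitation by the perturbations.** Here $c\le s_k\le C$, and thus $\chi(z_k^\pm)\ge c\chi(u_k)$. By richness, $q\mapsto\mathbb E[q(d_1)^2+q(-d_1)^2]$ is a positive definite quadratic form on $\mathcal P$. Applying it to $q(u_k+s_k\,\cdot)$ yields

$$\mathbb E[q(z_k^+)^2+q(z_k^-)^2\mid\mathcal F_k]\ge c\sum_{j=0}^p\|\nabla^jq(u_k)\|^2.$$

Let $\overline\Gamma_m$ be $\Gamma_m$ with each summand replaced by its conditional mean given $\mathcal F_k$. By (15), $\lambda_{\min}(\overline\Gamma_m)\ge cQ^{-(2p+1)}$. The summands are bounded, so $\mathbb E\|\Gamma_m-\overline\Gamma_m\|^2\le C/m$. Therefore, by (14),

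$$\mathbb P(\gamma_m\le t)\le Cm^{-1/2}+C(t+m^{-1/4})^{1/(2p+1)},$$

which is a bound of the required form.

**Step 2: An interpolation inequality along the trajectory.** Let $\varsigma>\alpha/4$ and $\eta=1-2/\nu\in(0,1/2]$. We claim that for each $\tau\in[a_m,1]$ there is a random variable $Z_\tau\ge0$ such that

$$\operatorname{Av}(\chi^2|\nabla q|^2)\le\frac C\tau\operatorname{Av}(\chi^2q^2)+Z_\tau\|q\|^2\ \text{ for all }q\in\mathcal P,\qquad\mathbb EZ_\tau\le C\tau^\eta.\tag{16}$$

Here $Z_\tau$ does not depend on $q$, and $C$ does not depend on $\tau$.

We use two consequences of Burkholder's inequality [13] for martingale differences $X_i$ in a finite-dimensional space:

$$\Big\|\sum_iX_i\Big\|_s^2\le C\sum_i\|X_i\|_s^2\quad(s\ge2),\qquad\Big\|\sum_iX_i\Big\|_s^s\le C\sum_i\|X_i\|_s^s\quad(1<s\le2).\tag{17}$$

Let $l=\lceil\tau/a_m\rceil$. Then $\tau\le la_m\le2\tau$, and $l/m\le C\tau$ because $ma_m\ge c$. Let $J'=\{k\in J_m:k+l\in J_m\}$, which may be empty. For $k\in J'$, write $u_{k+l}-u_k=W_k+V_k$, where

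$$W_k=\sum_{i=k}^{k+l-1}\frac{a_i}{\delta_ir_m}\zeta_i,\qquad V_k=\sum_{i=k}^{k+l-1}\frac{a_i}{r_m}B_i.$$

In the present case $a_i/(\delta_ir_m)\asymp\sqrt{a_m}$. Lemma 4 and (17) thus give

$$\mathbb E[W_kW_k^\intercal\mid\mathcal F_k]\succeq c\tau I,\qquad\|W_k\|_\nu\le C\sqrt\tau,\qquad\|V_k\|_\nu\le C\tau.\tag{18}$$

By homogeneity, take $q=\theta^\intercal\phi$ with $|\theta|=1$, and let $g=\chi q=\theta^\intercal\psi$. The gradient of $g$ is bounded and Lipschitz, uniformly in $\theta$. So the first-order Taylor remainder of $g$ over an increment $w$ is at most $C\min(|w|,|w|^2)\le C|w|^{\nu/2}$. It follows that

$$(\nabla g(u_k)^\intercal W_k)^2\le C\big(g(u_k)^2+g(u_{k+l})^2+R_k\big),\tag{19}$$

where $R_k=|V_k|^2+|W_k+V_k|^\nu$ satisfies $\mathbb ER_k\le C\tau^{\nu/2}\le C\tau^{1+\eta}$.

The left side of (19) equals $\theta^\intercal A_k\theta$, where $A_k=\psi'(u_k)W_kW_k^\intercal\psi'(u_k)^\intercal$ and $\psi'$ is the Jacobian of $\psi$. By (18),

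$$\theta^\intercal\mathbb E[A_k\mid\mathcal F_k]\theta\ge c\tau|\nabla g(u_k)|^2,\qquad\|A_k\|_{\nu/2}\le C\tau.$$

Let $G=m^{-1}\sum_{k\in J'}(A_k-\mathbb E[A_k\mid\mathcal F_k])$. The matrix $A_k$ is $\mathcal F_{k+l}$-measurable. Hence each residue class of $k$ modulo $l$ contributes a sum of at most $m/l$ martingale differences. By (17) with $s=\nu/2$,

$$\mathbb E\|G\|\le C\,\frac lm\,\tau\Big(\frac ml\Big)^{2/\nu}\le C\tau^{1+\eta}.$$

Summing (19) over $J'$ gives, simultaneously for all unit $\theta$,

$$\frac{c\tau}m\sum_{k\in J'}|\nabla g(u_k)|^2\le C\operatorname{Av}(g^2)+\frac Cm\sum_{k\in J'}R_k+\|G\|.$$

The indices outside $J'$ contribute at most $Cl/m\le C\tau$ to $\operatorname{Av}(|\nabla g|^2)$. Finally, $\chi|\nabla q|\le|\nabla g|+C|g|$. This proves (16) with

$$Z_\tau=C\tau+\frac C\tau\Big(\|G\|+\frac1m\sum_{k\in J'}R_k\Big).$$

**Step 3: Induction on the order of the derivative.** Fix $t_0\in[a_m,1]$, and define $\tau_j=t_j^{1/2}$ and $t_{j+1}=t_j^{\eta/4}$. The $t_j$ are nondecreasing, and $\tau_j\in[a_m,1]$. By Markov's inequality, $\mathbb P(Z_{\tau_j}>t_{j+1})\le Ct_{j+1}$. So, outside an event of probability at most $Ct_p$, we have $Z_{\tau_j}\le t_{j+1}$ for all $j<p$.

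Suppose that these bounds hold and that some $q$ with $\|q\|=1$ has $E_0(q)\le t_0$. Applying (16) to all partial derivatives of $q$ of order $j$ gives

$$E_{j+1}(q)\le Ct_j^{-1/2}E_j(q)+Ct_{j+1}.$$

By induction, $E_j(q)\le Ct_j$ for all $j\le p$. Then (15) forces $Q^{-(2p+1)}\le Ct_p$. In view of (14),

$$\mathbb P\big(\lambda_{\min}(\operatorname{Av}(\psi\psi^\intercal))\le t_0\big)\le Ct_p^{1/(2p+1)}=Ct_0^{c},\qquad c=\frac{(\eta/4)^p}{2p+1}.$$

This bound is trivially true for $t_0>1$ as well. Since $\psi$ is bounded and Lipschitz,

$$\|\Gamma_m-\operatorname{Av}(\psi\psi^\intercal)\|\le C\max_{k\in J_m}s_k\le Cm^{-(2\varsigma-\alpha/2)}.$$

Taking $t_0=t+a_m+Cm^{-(2\varsigma-\alpha/2)}$ completes the proof. □

We can now state the main result.

**Theorem 6. (Strong convergence of the Hessian, with rates)** *Assume (C1)–(C4). The following hold on $\mathcal E$, an event that has probability one under the conditions of Lemma 1.*

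*(i) Assume (C5)–(C8) and $(\alpha,\varsigma)\ne(1,1/4)$. Under the regression rule, $\overline H_n\to H^*$ a.s. More precisely,*

$$\|\overline H_n-H^*\|=O_P(\varepsilon_n)\qquad\text{and}\qquad\|\overline H_n-H^*\|=O\big(\varepsilon_n(\log n)^C\big)\ \text{ a.s.},$$

*where $\varepsilon_n\asymp n^{-(p-1)\rho}+n^{2\rho-1/2}$ and $\rho=\min(\varsigma,\alpha/2-\varsigma)$.*

*(ii) If $\sum_n\delta_n^4=\infty$, then $\overline H_n\to H^*$ a.s. under the averaging rule. The same holds for N-RDSA-3-IH if its third noise term satisfies (C3).*

*(iii) If (C5)–(C7) hold with $(\alpha,\varsigma)=(1,1/4)$, the averaging rule has error $O_P((\log n)^{-1/2})$.*

*Proof of (i).* Lemma 2 gives (P), so Lemma 3 applies. Let $z_m^*=(x^*-x_m)/r_m$. In a regular run, $\mathbb E|z_m^*|^2\le C$ by Lemma 4. Combine this with Lemma 5, (10) and the Borel–Cantelli lemma. On $\mathcal E$, we obtain $|z_m^*|+Y_m=O_P(1)$ and, a.s. for all large $m$,

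$$|z_m^*|\le\log m,\qquad\gamma_m\ge(\log m)^{-C},\qquad Y_m\le(\log m)^{C}.\tag{20}$$

In particular, the safeguard is eventually inactive.

On the ball $\{|z|\le\log m\}$, the matrix $r_m^{-2}\nabla^2F_m(z)=\nabla^2f(x_m+r_mz)$ tends to $H^*$ uniformly. By (11) and (20), so does $r_m^{-2}\nabla^2\widehat q_m(z)$. Hence $r_m^{-2}\widehat q_m$ is eventually $c$-strongly convex on this ball, which contains $z_m^*$. Since $\widehat q_m(\widehat z_m)\le\widehat q_m(z_m^*)$ and $\nabla F_m(z_m^*)=0$, (11) with $i=1$ gives

$$|\widehat z_m-z_m^*|\le Cr_m^{-2}|\nabla\widehat q_m(z_m^*)|\le C\varepsilon_mY_m(1+|z_m^*|)^p\to0.$$

Now use (11) with $i=2$ and the Lipschitz continuity of $\nabla^2f$ near $x^*$. For all large $m$,

$$\|\widetilde H_m-H^*\|\le C\varepsilon_mY_m(1+|\widehat z_m|)^p+Cr_m|\widehat z_m-z_m^*|\le C\varepsilon_mY_m(1+|z_m^*|)^p.$$

The estimate in use at time $n$ has $n/4<m\le n$, so $\varepsilon_m\asymp\varepsilon_n$. Both rates follow.

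*Proof of (ii).* This part is a localized form of the argument in [3]. By the martingale strong law, $\ell_n\to f(x^*)$ a.s. on $\mathcal E$. Choose $R$ so that $f$ is $C^2$ on the closed ball of radius $2R$ about $x^*$. Fix integers $L$ and $n_0\ge2$, with $\delta_n|d_n|\le R$ for $n\ge n_0$. Define decreasing events $\mathcal A_n\in\mathcal F_n$ by

$$\mathcal A_n=\{\|\overline H_{n_0-1}\|\le L\}\cap\{|x_k-x^*|\le R,\ |\ell_k-f(x^*)|\le1\text{ for }n_0\le k\le n\}.$$

For the three-evaluation scheme, omit the condition on $\ell_k$. As $L$ and $n_0$ vary, the events $\bigcap_n\mathcal A_n$ cover $\mathcal E$ up to a null set.

On $\mathcal A_n$, write the large bracket in (8) as $H^*+\beta_n+e_n$, where $\beta_n$ is $\mathcal F_n$-measurable and $\mathbb E[e_n\mid\mathcal F_n]=0$. Since $\mathbb EM_n=0$, the baseline $\ell_n$ causes no bias. Taylor's formula and (5) give

$$\|\beta_n\|\le C\sup\{\|\nabla^2f(x)-H^*\|:|x-x_n|\le\delta_n\operatorname{ess\,sup}|d_1|\}.\tag{21}$$

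Thus $\beta_n$ is bounded on $\mathcal A_n$ and tends to zero on $\mathcal E\cap\bigcap_n\mathcal A_n$.

Let $\Lambda_n=\overline H_n-H^*$ and $w_n=\mathbb E[\|\Lambda_{n-1}\|^21_{\mathcal A_n}]$. By (C3) and the condition on the feedback, $\mathbb E[\|e_n\|^21_{\mathcal A_n}]\le C(\delta_n^{-4}+w_n)$. Convexity of the squared norm then gives, for some $C_1\ge1$,

$$w_{n+1}\le(1-b_n)w_n+C_1b_n+Cb_n^2(\delta_n^{-4}+w_n).$$

So $\max(w_n,C_1)$ grows by a factor of at most $1+Cb_n^2\delta_n^{-4}$ at step $n$. Since $\sum_nb_n^2\delta_n^{-4}=\sum_n\delta_n^4/S_n^2<\infty$, the sequence $w_n$ is bounded. Hence the martingale $\sum_nb_ne_n1_{\mathcal A_n}$ is bounded in $L^2$ and converges a.s. On $\bigcap_n\mathcal A_n$,

$$S_n\Lambda_n=S_{n_0-1}\Lambda_{n_0-1}+\sum_{k=n_0}^n\delta_k^4\beta_k+\sum_{k=n_0}^n\delta_k^4e_k.\tag{22}$$

As $S_n\to\infty$, the Toeplitz and Kronecker lemmas show that both sums are $o(S_n)$ when $\mathcal E$ also occurs. The parameter update entered this argument only through the $\mathcal F_n$-measurability of $x_n$, so N-RDSA-3-IH is covered.

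*Proof of (iii).* Part (ii) and (C5) imply (P). By (21) and (C6), $\|\beta_k\|\le C(|x_k-x^*|+\delta_k)$ if $R$ is small. In a regular run, Lemma 4 gives

$$\sum_k\delta_k^4\,\mathbb E(|x_k-x^*|+\delta_k)\le C\sum_kk^{-5/4}<\infty.$$

By Lemma 3, the first sum in (22) is therefore a.s. bounded on $\mathcal E$. The second, with $e_k1_{\mathcal A_k}$ in place of $e_k$, has second moment at most $CS_n$. Hence $\Lambda_n=O_P(S_n^{-1/2})$ on $\mathcal E$, and $S_n\asymp\log n$. □

We turn to the noise-free quadratic case, where (6) reduces to polynomial interpolation.

**Theorem 7. (Quadratic case: exact recovery)** *Let $f$ be quadratic, let the evaluations be noise-free, and let $d_1$ have a density. Under (C2), the regression rule gives $\overline H_n=H^*$ a.s. for all $n\ge4D$.*

*Proof.* The epoch in use has $m>n/4\ge D$. Suppose that the vectors $\phi(z_i^+)$, $m\le i<k$, span a proper subspace of $\mathbb R^D$. The points $z$ with $\phi(z)$ in this subspace are zeros of a nonzero polynomial, so they form a Lebesgue null set. Given $\mathcal F_k$, the point $z_k^+$ has a density, so the rank increases a.s. Hence $\gamma_m>0$. Since $F_m\in\mathcal P$ fits the data exactly, $\widehat q_m=F_m$. □

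**Remark 2.** For this setting, Theorem 3 of [1] states a mean square error of $O(e^{-2b_0n^{1-r}/(1-r)})$ for N-RDSA-3-IH with $b_n=b_0n^{-r}$, $1/2<r<1$. Its proof is left unfinished there, and the statement fails. Take $N=1$, $f(x)=x^2/2$ and uniform perturbations. The feedback then vanishes, and $\overline H_n$ is a weighted average of $\overline H_0$ and the bounded, nonconstant i.i.d. variables $M_kd_k^2$. So $\mathbb E(\overline H_n-1)^2\ge cb_n^2$. Assumption (C12) of [1] does hold with $\Upsilon(h)=\max(h,1/2)$. Indeed, the squared weights sum to $O(b_n)$, so Hoeffding's inequality gives $\mathbb P(\overline H_n<1/2)\le e^{-cn^r}$ for large $n$, and $r>1-r$.

## V. Lower bounds

Let $\mathbb P_H$ be the law of the run when $f(x)=\frac12x^\intercal Hx$ with $H\succ0$, the starting point is fixed, and the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the perturbations. We also allow the third evaluation $y_n$ at $x_n$.

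A *second-difference estimator* is any function of the variables $(d_k,v_k,M_k,\;y_k^++y_k^--2y_k)$, $k\le n$. Both Hessian recursions of [1] are of this type, for any weights and any feedback computed from these variables.

We say that a class of estimators *cannot beat the rate $s_n$ at $H$* if, for every positive sequence $t_n=o(s_n)$ and all estimators $\check H_n$ in the class,

$$\liminf_{n\to\infty}\ \max_{H'\in\{H,\,H+2t_nI\}}\mathbb P_{H'}\big(\|\check H_n-H'\|\ge t_n\big)\ge\frac12.\tag{23}$$

**Theorem 8. (Limits of Hessian estimation)** *Assume (C2) and (C4).*

*(i) If $\sum_n\delta_n^4<\infty$, a sequence of second-difference estimators converges to $H$ in $\mathbb P_H$-probability for at most one $H$.*

*(ii) Second-difference estimators cannot beat the rate $(\sum_{k\le n}\delta_k^4)^{-1/2}$ at any $H$.*

*(iii) Assume (C5) with $H^*=H$, and $\mathbb E|v_1|^4<\infty$. Let $P_n$ be computed from past observations by any rule that satisfies (P) under $\mathbb P_H$. Then estimators that use all the data of the first $n$ iterations cannot beat the rate $(\sum_{k\le n}r_k^4)^{-1/2}$ at $H$.*

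*Proof.* Given the perturbations, the second differences are independent with laws $\mathcal N(\delta_k^2d_k^\intercal Hd_k,6\sigma^2)$, whatever the iterates are. By Kakutani's theorem [14], two Gaussian product measures with a common variance are equivalent if the difference of their means is square summable. So, if $\sum_n\delta_n^4<\infty$, the laws of these data under any two Hessians are equivalent. Equivalent laws have the same limits in probability, which proves (i).

For (iii), put $\mathcal I_n=\sum_{k\le n}r_k^4$, which tends to infinity. Replacing $H$ by $H+2t_nI$ shifts the mean of an evaluation at $x$ by $t_n|x|^2$. Under $\mathbb P_H$, the log-likelihood ratio of the first $n$ iterations is therefore

$$\log\mathcal L_n=t_nX_n-\tfrac12t_n^2\langle X\rangle_n,\qquad X_n=\sigma^{-2}\sum|x|^2\xi,\qquad\langle X\rangle_n=\sigma^{-2}\sum|x|^4.$$

The sums run over all evaluation points $x$ so far, with their noise terms $\xi$. Here $X_n$ is a martingale with predictable variation $\langle X\rangle_n$. Lemmas 1, 3 and 4, with $\nu=4$, give $\langle X\rangle_n=O_P(\mathcal I_n)$.

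Stopping the martingale before its predictable variation exceeds $b$ shows that

$$\mathbb P_H(|X_n|\ge a)\le b/a^2+\mathbb P_H(\langle X\rangle_n>b)\qquad(a,b>0).$$

Hence $X_n=O_P(\mathcal I_n^{1/2})$. If $t_n=o(\mathcal I_n^{-1/2})$, then $\mathcal L_n\to1$ in probability, and the total variation distance $\mathbb E_H(1-\mathcal L_n)^+$ tends to zero. No estimate is at distance less than $t_n$ from both Hessians. So the two probabilities in (23) sum to at least $1-o(1)$, which proves (iii).

For (ii), apply the same argument to the second differences. Their means shift by $2t_n\delta_k^2|d_k|^2$, so the predictable variation is $O(\sum_{k\le n}\delta_k^4)$. □

Theorems 6(ii) and 8(i) show that $\sum_n\delta_n^4=\infty$ is the exact condition for consistency of the Hessian estimate in N-RDSA-3-IH.

For $\rho<1/4$ we have $\sum_{k\le n}r_k^4\asymp nr_n^4$. Hence Theorem 8(iii) matches the rate in Theorem 6(i) whenever $(p+1)\rho\ge1/2$. At $\rho=1/4$ it matches Theorem 6(iii). If $\varsigma>\alpha/4$, then $\rho<\varsigma$, and the optimal rate is polynomially faster than that of any second-difference estimator.

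**Remark 3.** The noise condition in (C8) cannot simply be dropped. Suppose that $\xi_n^+=\xi_n^-$ is Gaussian and $x_1=0$ in the quadratic model above. Then the iterates never move, and $y_n^\pm=\frac12\delta_n^2d_n^\intercal Hd_n+\xi_n^+$. The proof of Theorem 8(i) rules out every estimator when $\sum_n\delta_n^4<\infty$.

## VI. Conclusions

Second differences identify the Hessian exactly when $\sum_n\delta_n^4=\infty$, and no feedback or weighting can relax this condition. A regression on the two evaluations already made for the gradient removes the restriction, because it also uses the fluctuations of the iterates. Together with the averaging rule, it gives almost sure convergence for every admissible pair of exponents, and the rate is optimal for sufficiently smooth objectives.

The regression costs $O(D^2)$ arithmetic operations per iteration, so it suits problems in which evaluations are the main expense. Our results are asymptotic for fixed $N$ and $p$, and we report no numerical experiments. We have not determined the optimal rate when $(p+1)\rho<1/2$, nor whether consistency is possible when $\alpha=1$, $\varsigma>1/4$ and $a_0\mu^*\le\rho$.
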